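\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\PNP}{\mathcal{P}=\mathcal{NP}}

\title{The approximation threshold of coupled-task scheduling with compatibility graphs of bounded clique number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coupled-task consists of two sub-tasks separated by an exact idle time. We study the makespan of such tasks on a single processor when only tasks adjacent in a compatibility graph may be interleaved. Fix integers $1\le s\le k$. Suppose that the graph has clique number at most $k$ and that the tasks have at most $s$ different total lengths. We prove that, unless $\PNP$, the best ratio achievable in polynomial time is $\Theta\big(\sqrt{s}\,(1+\ln(k/s))\big)$, with absolute constants. Under the same assumption we obtain three further thresholds. For arbitrary lengths and fixed $k$, the threshold is $\Theta(\sqrt k)$. For isomorphic tasks with any fixed parameters $(a,b,L)$ and an arbitrary graph, it is $\Theta\big(\ln(2+\frac{L}{a+b})\big)$. For non-preemptive scheduling with a conflict graph on a fixed number $m$ of identical machines, it is $\Theta(\sqrt m)$; for large $m$, this improves the ratio $\frac{m+1}{2}$ of Garey and Graham (1975).
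\end{abstract}

\section{Introduction}

An active sensor sends a pulse, waits for a known time, and then records an echo. Its processor is free during the wait and can serve other sensors. Shapiro \cite{Sha} modelled such an acquisition as a \emph{coupled-task}. Motivated by the sensors of a submarine torpedo, whose waves may interfere, Simonin, Darties, Giroudeau and K\"onig \cite{SDGK} studied the model with a \emph{compatibility graph}, which lists the pairs of acquisitions that may be in progress together. They set out to measure how this graph affects the complexity and the approximability of the makespan.

Their results concern tasks of one shape with a short idle time. In that case even the sequential schedule is within a factor $2$ of the optimum. When $k$ acquisitions can be in progress together, the sequential schedule may lose a factor $k$. For fixed $k$, we determine up to an absolute constant how much of this loss a polynomial-time algorithm can avoid, and how the answer depends on the diversity of the tasks.

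\subsection{Notations}

\begin{itemize}
\item $\mathcal A$ is a set of $n$ coupled-tasks. A task $x$ has sub-tasks of integer lengths $a_x,b_x\ge1$, separated by an integer idle time $L_x\ge 0$. Its \emph{span} is $p_x=a_x+L_x+b_x$.
\item A task started at time $\sigma(x)$ is \emph{open} during $[\sigma(x),\sigma(x)+p_x)$.
\item $G_c$ is the compatibility graph on $\mathcal A$, and $\omega(G_c)$ is its clique number.
\item We write $[N]=\{1,\dots,N\}$, and $q(X)=\sum_{x\in X}q_x$ for any weights $q$.
\item For $1\le s\le k$ we put $\Phi(k,s)=\sqrt s\,\big(1+\ln(k/s)\big)$.
\end{itemize}

\subsection{Main problem formulation}

A schedule $\sigma:\mathcal A\to\mathbb N$ is \emph{valid} if no two sub-tasks overlap and any two tasks that are open at the same time are adjacent in $G_c$. Its length is $C_{max}=\max_x(\sigma(x)+p_x)$. The general problem of \cite{SDGK} and its isomorphic case are
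\begin{align*}
\Pi&=1\,|\,\text{coupled-task},(a_i,b_i,L_i),G_c\,|\,C_{max},\\
\Pi_1&=1\,|\,\text{coupled-task},(a_i=a,b_i=b,L_i=L),G_c\,|\,C_{max}.
\end{align*}
With equal and very long idle times, $\Pi$ amounts to colouring the complement of $G_c$, so a useful guarantee needs some restriction. We denote by $\Pi(k)$ the restriction of $\Pi$ to graphs with $\omega(G_c)\le k$. We denote by $\Pi(k,s)$ the further restriction to instances with at most $s$ different spans. The integers $k$ and $s$ are fixed, and the spans are part of the input.

\subsection{Related work}

When $G_c$ is complete, Orman and Potts \cite{OP} classified the complexity of most special cases, and Ageev and Kononov \cite{AK} gave a constant-factor approximation. For an arbitrary graph, $\Pi_1$ is polynomial when $L<a+b$ and $\mathcal{NP}$-hard when $L=a+b$; in the latter case it has a $\frac{3a+2b}{2a+2b}$-approximation for $a>b$ \cite{SDGK}. Constant ratios are also known for tasks with $a_x=L_x=b_x$ \cite{DGKS}. In both models the idle time is at most the processing time.

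Long idle times bring the problem close to \emph{scheduling with conflicts}, where ordinary jobs run on $m$ identical machines and some pairs of jobs cannot run concurrently \cite{BC,EHKR}; see \cite{TAB} for a recent account. List scheduling has ratio $\frac{m+1}{2}$ \cite{GG}. For unit jobs and fixed $m$, greedy set cover \cite{Chv} has ratio $1+\ln m$. Even, Halld\'orsson, Kaplan and Ron \cite{EHKR} proved APX-hardness for $m=2$ and improved the ratio in that case for jobs of sizes at most $3$. For fixed $m$, we know of no earlier ratio $o(m)$ for arbitrary lengths and of no earlier hardness factor that grows with $m$.

Our proofs use several known ideas. The top-down sampling in the algorithm comes from the group Steiner tree algorithm of Garg, Konjevod and Ravi \cite{GKR}; see \cite{Rot} for its use with lifted relaxations. The branching process in the lower bound is inspired by Halperin and Krauthgamer \cite{HK}. Widely separated job lengths were used for hardness by Mastrolilli and Svensson \cite{MS}. Lemma~\ref{lem:feige} is a form of Feige's theorem \cite{Fei}. Lemma~\ref{lem:sparse} strengthens the hardness of set cover with pairwise intersections of size one \cite{KAR,San}, and uses hitting sets for boxes, which also appear in \cite{KAR}.

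\subsection{Contribution and organization of this paper}

\begin{theorem}\label{thm:main}
There are absolute constants $c,c'>0$ such that, for all fixed integers $1\le s\le k$:
\begin{enumerate}
\item unless $\PNP$, no polynomial-time algorithm for $\Pi(k,s)$ has ratio below $c\,\Phi(k,s)$, even when $a_x=b_x=1$ for every task;
\item $\Pi(k,s)$ has a deterministic polynomial-time algorithm with ratio $c'\,\Phi(k,s)$.
\end{enumerate}
Both statements hold for $\Pi(k)$, with $\sqrt k$ in place of $\Phi(k,s)$.
\end{theorem}

The running time is $n^{O(k)}$ times a polynomial in the input size. The constants are not optimized, so the theorem describes the growth of the ratio and does not improve the results of \cite{SDGK} for $L=a+b$. Table~\ref{tab} collects the thresholds that we obtain.

\begin{table}[ht]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Problem & Fixed parameters & Threshold & Statement\\
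\midrule
$\Pi(k)$ & $k$ & $\Theta(\sqrt k)$ & Theorem~\ref{thm:main}\\
$\Pi(k,s)$ & $s\le k$ & $\Theta(\sqrt s\,(1+\ln(k/s)))$ & Theorem~\ref{thm:main}\\
$\Pi_1$, any graph & $a,b,L$ & $\Theta(\ln(2+L/(a+b)))$ & Corollary~\ref{cor:iso}\\
Scheduling with conflicts & $m$ & $\Theta(\sqrt m)$ & Corollary~\ref{cor:swc}\\
\bottomrule
\end{tabular}
\caption{Best polynomial-time ratios, assuming $\mathcal P\ne\mathcal{NP}$.}
\label{tab}
\end{table}

Section~\ref{sec:hard} reduces $\Pi$ to a graph problem and proves the lower bound. Section~\ref{sec:alg} gives the algorithm; it depends only on Section~\ref{sec:graph}. Section~\ref{sec:part} treats isomorphic tasks and parallel machines.

\section{Computational complexity}\label{sec:hard}

\subsection{From coupled-tasks to windows on a graph}\label{sec:graph}

Consider a graph with positive integer vertex weights $p_x$. An \emph{assignment} gives each vertex $x$ a half-open interval $W_x\subset[0,\infty)$ of length at least $p_x$, called its \emph{window}, so that vertices with intersecting windows are adjacent. Its \emph{length} is the largest right endpoint. Its \emph{width} is the largest number of windows with a common point. It is \emph{laminar} if any two windows are disjoint or nested.

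Suppose that the weights $q_x$ are totally ordered by divisibility. An assignment is then \emph{aligned} if each $W_x$ has the form $[jq_x,(j+1)q_x)$ with $j\in\mathbb N$. Aligned assignments are laminar.

\begin{remark}\label{rem:align}
An interval of length $2q$ contains an aligned interval of length $q$. So, for weights ordered by divisibility, an assignment can be made aligned by stretching time by a factor $2$. For arbitrary weights $p_x$, stretching by a factor $4$ gives an aligned assignment for the weights $q_x=2^{\lceil\log_2p_x\rceil}$. The width does not increase.
\end{remark}

A valid schedule gives an assignment of the same length for $G_c$ weighted by the spans. The converse holds up to a constant factor, because $\sum_x(a_x+b_x)$ is a lower bound on the makespan.

\begin{lemma}\label{lem:convert}
From a laminar assignment of $(G_c,p)$ with integer endpoints and length $Z$, one can compute in polynomial time a valid schedule with
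\[C_{max}\le 2Z+12\sum_x(a_x+b_x).\]
\end{lemma}

\begin{proof}
Stretch time by a factor $2$, so that $|W_x|\ge2p_x$, and put $c_x=a_x+b_x$. We work in rounds. In a round, the remaining tasks are examined in non-increasing order of $c_x$. Task $x$ starts at the first integer time for which it stays inside $W_x$ and its sub-tasks avoid those already placed. If there is no such time, $x$ is postponed.

A postponed task $x$ had more than $|W_x|/2$ candidate starting times, all forbidden. Let $o$ be a sub-task of a task $y$ placed before $x$ in this round, and suppose that $o$ meets $W_x$. The number of candidates that $o$ forbids is at most
\[(|o\cap W_x|+a_x)+(|o\cap W_x|+b_x)\le 2|o\cap W_x|+c_y.\]
If $W_x\subseteq o$, this number is at most $|W_x|=|o\cap W_x|$.

The distinct maximal windows of postponed tasks are disjoint, and at most two of them meet $o$ without lying inside $o$. Choose one postponed task for each. Over all these tasks, $o$ forbids at most $2|o|+2c_y$ candidates, so the two sub-tasks of $y$ forbid at most $6c_y$. Hence the maximal windows have total length at most $12\sum_y c_y$, the sum being over the tasks placed in this round.

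For the next round, translate these maximal windows, together with the postponed windows inside them, so that they follow one another after the current round. Each round places its first task, so there are at most $n$ rounds. Each task is placed once, which gives the bound. Two tasks that are open together had intersecting windows initially, so they are compatible.
\end{proof}

\subsection{Two covering problems}

All our reductions start from a \textsc{3-Sat} formula. The labels (yes) and (no) refer to satisfiable and unsatisfiable formulas. In a set system, every element is assumed to lie in some set, and $\cov$ denotes the least number of sets covering all elements. We use two published results.

\begin{description}
\item[Label cover] (\cite{ALMSS,Raz}; see \cite[Theorem 2.7]{San}). For each fixed $\eta>0$, one can compute in polynomial time a biregular bipartite graph with sides $V_L,V_R$, and a map $\pi_{vw}:\Sigma\to\Gamma$ for each edge $vw$, as follows. The degrees, $|\Sigma|$ and $|\Gamma|$ are bounded in terms of $\eta$. A labelling of $V_L$ by $\Sigma$ and of $V_R$ by $\Gamma$ satisfies $vw$ if $\pi_{vw}$ maps the label of $v$ to that of $w$. In case (yes), some labelling satisfies all edges. In case (no), none satisfies more than a fraction $\eta$.
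\item[Bounded set cover] (\cite{Tre}; see also \cite[Appendix A]{San}). There is $c_0>0$ such that, for each large enough fixed $\Delta$, one can compute in polynomial time an integer $\kappa_0$ and a set system as follows. Sets have at most $\Delta$ elements, and elements lie in at most $\Delta$ sets. In case (yes), $\cov\le\kappa_0$. In case (no), $\cov\ge c_0\kappa_0\ln\Delta$.
\end{description}

\begin{lemma}\label{lem:feige}
For each fixed $\varepsilon\in(0,1]$ there is an integer $d$ with the following property. One can compute in polynomial time an integer $t$, a set $P$ and a list $\mathcal E$ of subsets of $P$, called \emph{tests}, such that each test has size at most $d$, each $u\in P$ lies in a fraction exactly $1/t$ of the tests, and:
\begin{description}
\item[(yes)] some set $X^*\subseteq P$ of size $t$ meets each test exactly once;
\item[(no)] for each $f:P\to[0,1]$ with $\bar f:=\frac1t\sum_uf(u)\le1$, a uniformly random test $e$ satisfies
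\[\E\prod_{u\in e}(1-f(u))\ge\exp(-\bar f)-\varepsilon.\]
\end{description}
\end{lemma}

\begin{proof}
Take label cover with $\eta=\varepsilon^2/4$, and put $P=V_L\times\Sigma$ and $t=|V_L|$. For each $w\in V_R$ and each map $\phi$ from $\Gamma$ to the neighbourhood $N(w)$, create the test
\[\{(v,\alpha):v\in N(w),\ \phi(\pi_{vw}(\alpha))=v\}.\]
Its size is bounded, and biregularity gives the fraction $1/t$. In case (yes), let $X^*$ consist of the vertices of $V_L$ with their correct labels. If $w$ has the correct label $\gamma$, the test meets $X^*$ only at $v=\phi(\gamma)$.

In case (no), let $X$ contain each $u$ independently with probability $f(u)$. We must bound from below the probability that a random test misses $X$. Let $n_{w\gamma}$ be the fraction of the neighbours $v$ of $w$ for which some $(v,\alpha)\in X$ has $\pi_{vw}(\alpha)=\gamma$. Put $S_w=\sum_\gamma n_{w\gamma}$ and $m_w=\max_\gamma n_{w\gamma}$. We have $1-z\ge(1-z^2)\exp(-z)$ on $[0,1]$. So, given $X$ and $w$, the probability of a miss is
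\[\prod_\gamma(1-n_{w\gamma})\ge(1-m_wS_w)\exp(-S_w)\ge\exp(-S_w)-m_w.\]
By biregularity, $\E S_w\le\bar f$.

To bound $m_w$, fix $X$ and put $K=2/\varepsilon$. Label each $w$ by a $\gamma$ attaining $m_w$. Label each $v$ by a random one of its labels in $X$, or arbitrarily if it has none. A fraction at most $|X|/(tK)$ of $V_L$ has more than $K$ labels in $X$. Hence $\frac1K\big(\E_wm_w-\frac{|X|}{tK}\big)\le\eta$. Averaging over $X$ gives $\E m_w\le K\eta+1/K=\varepsilon$. Jensen's inequality completes the proof.
\end{proof}

The \emph{graph} of a set system joins two elements when some set contains both.

\begin{lemma}\label{lem:sparse}
There is an absolute constant $c_1>0$ with the following property. For each fixed $m\ge1$, one can compute in polynomial time an integer $\kappa$ and a set system $\mathcal S$ on a set $U$ such that every set has size at most $m$, every clique of size at least $2$ in the graph of $\mathcal S$ lies in exactly one set, and
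\[\text{(yes)}\ \ \cov(\mathcal S)\le\kappa,\qquad\qquad\text{(no)}\ \ \cov(\mathcal S)\ge c_1(1+\ln m)\,\kappa.\]
\end{lemma}

\begin{proof}
For $m$ below an absolute constant, one element and one set suffice, with $\kappa=1$ and $c_1$ small. Otherwise let $\Delta$ be the largest integer with $2^{10}\Delta^{12}<m$, and take a bounded set cover instance $\mathcal S_0$ on $U_0$. Put $g=\Delta^2$. Colour the sets greedily with $g$ colours so that intersecting sets have different colours. Likewise, colour the elements with $g$ colours so that elements of a common set have different colours.

We first show that there are an integer $N$ and lists $\Lambda_1,\dots,\Lambda_g$ of vectors of $[N]^g$ with three properties. Different entries of the lists count as different vectors.
\begin{enumerate}
\item[(a)] Each list meets each box $Y_1\times\dots\times Y_g\subseteq[N]^g$ of size at least $N^g/(2\Delta)$.
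\item[(b)] No two vectors agree in two coordinates, and no three vectors agree pairwise in three different coordinates.
\item[(c)] Each vector agrees in some coordinate with fewer than $m$ others.
\end{enumerate}
Draw $KN$ independent uniform vectors for each list, where $K=32\Delta^3$. A box as in (a) expects at least $16gN$ vectors of a given list. By Chernoff's bound, it receives fewer than $8gN$ with probability at most $\exp(-2gN)$. There are at most $2^{gN}$ boxes. So, with probability tending to $1$ as $N$ grows, every such box receives at least $8gN$ vectors of every list.

Delete the vectors involved in a violation of (b); their expected number is bounded independently of $N$. Delete also those that agree with more than $g^3K^2=2^{10}\Delta^{12}$ others. A vector agrees with at most $g^2K$ others in expectation, so by Markov's inequality this deletes at most $N$ vectors in expectation. For large $N$, at most $4N$ vectors are deleted in all with probability at least $1/2$, and then (a) is preserved. The lists depend only on $m$, so they are constants of the reduction.

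Let $U$ consist of the pairs $(u,z)$ with $u\in U_0$ and $z\in\Lambda_{\col(u)}$. For $S\in\mathcal S_0$ and $j\in[N]$, put in $\mathcal S$ the set
\[S^j=\{(u,z)\in U:u\in S,\ z_{\col(S)}=j\},\]
and give it the colour of $S$. Different elements of $S^j$ have different vectors, so $|S^j|\le m$ by (c). Different intersecting sets have different colours. By (b), two sets therefore share at most one element, and no three elements are joined pairwise by three different sets. It follows that the unique set containing two elements of a clique contains the whole clique.

Put $\kappa=N\kappa_0$. In case (yes), take all $N$ copies of each set of a cover of $U_0$. In case (no), consider a cover of $U$, and let $f_S$ be the fraction of the copies of $S$ that it uses. For $u\in U_0$, form the box whose side $\col(S)$ consists of the unused indices $j$, for each $S\ni u$, and whose other sides are $[N]$. This box misses $\Lambda_{\col(u)}$, so (a) gives $\prod_{S\ni u}(1-f_S)<1/(2\Delta)$. Choose each $S$ independently with probability $f_S$, and add one set for each uncovered element. This shows that
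\[\cov(\mathcal S_0)\le\sum_Sf_S+\frac{|U_0|}{2\Delta}\le\sum_Sf_S+\frac{\cov(\mathcal S_0)}2.\]
So the cover of $U$ has size $N\sum_Sf_S\ge\frac12c_0\kappa\ln\Delta$, and $\ln\Delta=\Omega(1+\ln m)$.
\end{proof}

\subsection{A particular case: $k=s$}

The next lemma is the core of the lower bound. In case (yes), $\Omega(s)$ windows overlap on average. In case (no), only $O(\sqrt s)$ can overlap on average, whichever vertices are kept.

\begin{lemma}\label{lem:levels}
For each fixed $s\ge1$, one can compute in polynomial time an integer $T$ and an $s$-partite graph $G$ with positive integer weights $q$, as follows. The weights take at most $s$ values, totally ordered by divisibility, and $q(V(G))\ge sT/2$. Moreover:
\begin{description}
\item[(yes)] $G$ has an aligned assignment of length at most $T$;
\item[(no)] if an induced subgraph $G[V']$ has an aligned assignment whose windows have a union of measure $\tau$, then $q(V')\le12\sqrt s\,\tau$.
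\end{description}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:feige} with $\varepsilon=1/s$, and put $\beta=\lceil\sqrt s\rceil$. Cut the \emph{levels} $1,\dots,s$ into at most $\beta$ \emph{blocks} of $\beta$ consecutive levels, the last block being possibly shorter. Let $i^-=\beta\lfloor(i-1)/\beta\rfloor$ be the number of levels before the block of $i$.

\medskip\noindent\emph{Construction.}
We build together sets of tasks $V_1,\dots,V_s$ and an auxiliary rooted tree $\T$ of height $s$. Each node of depth $i\ge1$ has a \emph{type} in $P$ and an \emph{owner} in $V_i$. We maintain that every node of depth $i-1$ has the same number $M_i\ge1$ of children of each type.

Suppose that $\T$ is built down to depth $i-1$. Consider the following experiment, in which all choices are uniform and independent.
\begin{enumerate}
\item Select the root. For each selected node $v$ of depth less than $i^-$, draw a test $e$, and for each $u\in e$ select a random child of $v$ of type $u$. The selected nodes form the \emph{crown}.
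\item Put $j=i-i^-$. For each crown node $v$ of depth $i^-$, draw tests $e_1,\dots,e_j$. For each word $(u_1,\dots,u_j)\in e_1\times\dots\times e_j$ separately, walk down from $v$ through random children of types $u_1,\dots,u_{j-1}$. This walk ends at depth $i-1$. We call it a \emph{leg} with last letter $u_j$.
\item Draw a \emph{serial number} in $[M]$, where $M=s^2d^{3s}$.
\end{enumerate}
The experiment makes a bounded number of choices. We implement it with one coordinate for each potential choice, ignoring the coordinates that are unused because a test has fewer than $d$ elements. The sample space is then a product of a bounded number of the sets $\mathcal E,[M_1],\dots,[M_{i-1}],[M]$.

Let $V_i$ be this sample space. For each $x\in V_i$ and each leg of $x$, attach to the end of the leg a new node, owned by $x$, whose type is the last letter of the leg. Let $\T_x$ consist of the crown, the legs and the new nodes of $x$. It is closed under taking ancestors and has at most $d^s$ nodes of each depth. A task $y$ of smaller level is \emph{compatible} with $x$ if it owns a node of $\T_x$. Tasks of the same level are incompatible.

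Fix a node $v$ of depth $i-1$ and a type $u$. The expected number of legs ending at $v$ with last letter $u$ is $\frac1t\prod_{l<i}\frac1{tM_l}$. This does not depend on $v$ or $u$, so the invariant holds, and $|V_i|=\prod_{l\le i}tM_l$. By induction, all sizes are polynomial. Since the legs do not depend on the serial number, the owner of a random child of $v$ of type $u$ has a uniform serial number.

Put $T=|V_s|$, $Q_0=T$ and $Q_i=T/|V_i|$. Give each $x\in V_i$ the weight $q_x=Q_i$. Then
\begin{equation}\label{eq:weights}
Q_{i-1}=tM_i\,Q_i\qquad\text{and}\qquad q(V_i)=T.
\end{equation}

\medskip\noindent\emph{Removing coincidences.}
Call each selection of a random child in the experiment a \emph{step}. A step starts from the root or from the result of another step, so the steps form a forest. There are at most $sd^s$ of them. Two steps are \emph{unrelated} if neither descends from the other. A task is \emph{clean} if, in its experiment, any two unrelated steps select nodes whose owners are different and incompatible.

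Condition on the tests, which fixes the forest of steps and their types. Take unrelated steps selecting $v$ and $v'$, with $v$ no deeper than $v'$. Reveal $v'$ and all steps above either of the two. The owner of $v$ still has a uniform serial number. It is equal to or compatible with the owner $y'$ of $v'$ only if it owns one of the at most $d^s$ nodes of $\T_{y'}$ at the depth of $v$. This has probability at most $d^s/M$. By a union bound over pairs of steps, at least half of each $V_i$ is clean.

Let $G$ be the compatibility graph on the clean tasks. It is $s$-partite, and $q(V(G))\ge sT/2$. In a clean task, different steps select different nodes. Hence a clean $x\in V_i$ has the following properties.
\begin{enumerate}
\item[(C1)] A task of level less than $i$ owns at most one node of $\T_x$. If two such tasks are compatible and own nodes of $\T_x$, then one of these nodes is an ancestor of the other.
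\item[(C2)] A node of $\T_x$ of depth strictly between $i^-$ and $i$ lies on one leg only, and so has exactly one descendant owned by $x$.
\end{enumerate}

\medskip\noindent\emph{Case (yes).}
Call a node \emph{alive} if all types on its path from the root lie in $X^*$. Each test meets $X^*$ exactly once, so each task owns exactly one alive node. An alive node of depth $i-1$ has $tM_i$ alive children. Give the root the interval $[0,T)$, and recursively divide the interval of each alive node equally among its alive children. By \eqref{eq:weights}, the intervals at depth $i$ are aligned and have length $Q_i$. Give each task the interval of its alive node. If two windows intersect, one node is an ancestor of the other, so the tasks are compatible.

\medskip\noindent\emph{Case (no): anchors.}
Fix an aligned assignment of $G[V']$. For $x,y\in V'$, say that $y$ is \emph{above} $x$ if $y$ has smaller level and $W_y\supseteq W_x$. The tasks whose windows contain a given point are totally ordered by this relation.

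Call $y\in V'$ \emph{anchored} if some task $\hat y$ of its own block is above it, and fix such a $\hat y$. By (C1), $\hat y$ owns exactly one node of $\T_y$. By (C2), exactly one descendant of that node is owned by $y$. Call this descendant $\nu(y)$.

Suppose that an anchored task $y$ is above $x$. Then $\hat y$ and $y$ own nodes $\hat v$ and $v$ of $\T_x$, and (C1) for $x$ shows that $\hat v$ is an ancestor of $v$. As $v\in\T_y$, we get $\hat v\in\T_y$, and therefore $v=\nu(y)$. Applying (C1) once more, we obtain:
\begin{quote}
$(*)$ If $y_0,y_1,\dots$ are the anchored tasks above $x$, by increasing level, then the nodes $\nu(y_0),\nu(y_1),\dots$ lie in $\T_x$, and each is an ancestor of the next.
\end{quote}

\medskip\noindent\emph{Case (no): long chains are rare.}
Fix a level $i$. The anchored tasks of levels at most $i^-$ form a forest $\mathcal F$ under the relation ``above''. The children of $y$ in $\mathcal F$ have total weight at most $q_y$, and the roots have total weight at most $\tau$.

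Let $\mathcal R$ be the crown of a uniformly random task of $V_i$, clean or not. By \eqref{eq:weights}, given that a node of depth $l$ is in $\mathcal R$, a fixed descendant of depth $l'\le i^-$ is in $\mathcal R$ with probability $Q_{l'}/Q_l$. A \emph{$g$-chain} from $y$ is a downward path $y=y_0,\dots,y_g$ of $\mathcal F$ such that $\nu(y_0),\dots,\nu(y_g)$ lie in $\mathcal R$ and each is an ancestor of the next. We claim that, for all $y\in\mathcal F$,
\begin{equation}\label{eq:chain}
\Pr[\text{there is a $g$-chain from }y\mid\nu(y)\in\mathcal R]\le\theta_g:=\min\Big\{1,\frac2{g+2}+g\varepsilon\Big\}.
\end{equation}
This is clear for $g=0$. Assume it for $g$, and let $y$ have level $l$. If $y$ is a leaf of $\mathcal F$ there is no $(g+1)$-chain, so we may assume $l<i^-$. For a child $v$ of $\nu(y)$ in $\T$, let $Y_v$ be the set of children $y'$ of $y$ in $\mathcal F$ with $\nu(y')$ in the subtree rooted at $v$. Let $\varphi(v)$ be the probability, given $v\in\mathcal R$, that there is a $g$-chain from a member of $Y_v$. A union bound gives $\varphi(v)\le\theta_g\,q(Y_v)/Q_{l+1}$.

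Let $f(u)$ be the mean of $\varphi$ over the children of $\nu(y)$ of type $u$. The sets $Y_v$ are disjoint, so
\[\bar f=\frac1{tM_{l+1}}\sum_v\varphi(v)\le\frac{\theta_g}{Q_l}\sum_vq(Y_v)\le\theta_g\le1.\]
Given the test drawn at $\nu(y)$, the crown grows independently for its different types. So the conditional probability that there is no $(g+1)$-chain from $y$ equals $\E\prod_{u\in e}(1-f(u))$. By Lemma~\ref{lem:feige}, such a chain exists with probability at most
\[1-\exp(-\theta_g)+\varepsilon\le1-\exp\Big(-\frac2{g+2}\Big)+(g+1)\varepsilon\le\frac2{g+3}+(g+1)\varepsilon.\]
Here we used that $1-\exp(-z)$ is increasing, $1$-Lipschitz and at most $2z/(2+z)$ for $z\ge0$. This proves \eqref{eq:chain}.

\medskip\noindent\emph{Case (no): counting.}
Call $x\in V'$ \emph{deep} if more than $\beta$ anchored tasks of earlier blocks are above it. By $(*)$, the crown of a deep task of level $i$ admits a $\beta$-chain from a root of $\mathcal F$. A root $y$ has $\nu(y)\in\mathcal R$ with probability $q_y/T$. So the deep tasks form a fraction at most $\theta_\beta\tau/T$ of $V_i$, and have weight at most $\theta_\beta\tau$. Over all levels, their weight is at most
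\[s\theta_\beta\tau\le\Big(\frac{2s}{\beta+2}+\beta\Big)\tau\le3\beta\tau.\]
Now let $x\in V'$ not be deep. Above it there are at most $\beta$ anchored tasks of earlier blocks, at most one unanchored task in each earlier block, and fewer than $\beta$ tasks of its own block. Hence each point lies in at most $3\beta$ windows of tasks that are not deep, and these tasks have weight at most $3\beta\tau$. In total, $q(V')\le6\beta\tau\le12\sqrt s\,\tau$.
\end{proof}

\subsection{The general case}

We now show that the gaps of Lemmas~\ref{lem:sparse} and~\ref{lem:levels} multiply.

\begin{proof}[Proof of Theorem~\ref{thm:main}, point 1]
Put $m=\lfloor k/s\rfloor$ and apply both lemmas to the same formula. Let $H$ be the graph of $\mathcal S$. Let $G_c$ be the strong product of $G$ and $H$: different pairs $(x,u)$ and $(x',u')$ are adjacent if $x,x'$ are equal or adjacent and $u,u'$ are equal or adjacent. Then $\omega(G_c)\le sm\le k$. Give $(x,u)$ the weight $q_x$.

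In case (yes), partition $U$ into at most $\kappa$ cliques. For each clique in turn, use the assignment of Lemma~\ref{lem:levels}, giving the window of $x$ to all pairs $(x,u)$ with $u$ in the clique. This is a laminar assignment with integer endpoints and length at most $\kappa T$.

In case (no), take an aligned assignment of $G_c$ of length $Z$. Let $Y(x,u)$ be the set of elements $u'$ such that the window of some pair $(x',u')$ contains that of $(x,u)$. It is a clique of $H$ containing $u$. Define the \emph{tag} of $(x,u)$ to be $u$ if $Y(x,u)=\{u\}$, and otherwise the unique set of $\mathcal S$ containing $Y(x,u)$. The windows through a given point are nested, so their sets $Y$ are nested too. These windows therefore carry at most two tags: one element and one set.

For a tag $\xi$, let $V_\xi$ be the set of $x$ such that some pair $(x,u)$ has tag $\xi$. Keeping one such pair for each $x$ gives an aligned assignment of $G[V_\xi]$. If its windows have a union of measure $\tau_\xi$, then $\sum_\xi\tau_\xi\le2Z$. For each $x$, the tags of the pairs $(x,u)$ give a cover of $U$, after each element is replaced by a set containing it. So $x$ belongs to at least $\cov(\mathcal S)$ sets $V_\xi$, and
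\[\cov(\mathcal S)\,\frac{sT}2\le\sum_\xi q(V_\xi)\le12\sqrt s\sum_\xi\tau_\xi\le24\sqrt s\,Z.\]
By Remark~\ref{rem:align}, the least length $Z^*$ of an assignment of $(G_c,q)$ thus satisfies
\begin{equation}\label{eq:gap}
\text{(yes)}\ \ Z^*\le\kappa T,\qquad\qquad\text{(no)}\ \ Z^*\ge\frac{c_1}{96}\sqrt s\,(1+\ln m)\,\kappa T\ge\frac{c_1}{192}\,\Phi(k,s)\,\kappa T.
\end{equation}

Finally, turn $(x,u)$ into a coupled-task with two unit sub-tasks and span $3kq_x$. There are at most $s$ different spans. In case (yes), the assignment above has width at most $k$, so $n\le k\kappa T$. After scaling it by $3k$, Lemma~\ref{lem:convert} gives $C_{max}\le6k\kappa T+24n\le30k\kappa T$. In case (no), every valid schedule has $C_{max}\ge3kZ^*$. An algorithm with ratio below $c_1\Phi(k,s)/1920$ would therefore decide \textsc{3-Sat}. For $\Pi(k)$, take $s=k$.
\end{proof}

\section{Approximation algorithm for $\Pi(k,s)$}\label{sec:alg}

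By Lemma~\ref{lem:convert}, it is enough to solve the graph problem.

\begin{theorem}\label{thm:alg}
Fix $1\le s\le k$. Consider a graph on $n$ vertices with positive integer weights $p_x$, and assume that $s=k$ or that the weights take at most $s$ values. Let $Z^*_k$ be the least length of an assignment of width at most $k$. One can compute in deterministic polynomial time a laminar assignment with integer endpoints, width at most $k$ and length $O(\Phi(k,s))\,Z^*_k$.
\end{theorem}

We continue to call the vertices tasks. Tasks with $p_x<\frac1n\max_yp_y$ are placed one after another, at a total cost of at most $Z_k^*$. For the others, round $p_x$ up to a power of two, and take the smallest rounded weight as the unit of time. The new weights are $q_x=2^{\ell_x}\le2n$. By Remark~\ref{rem:align}, these tasks have an aligned assignment of width at most $k$ and length at most $T^*=4Z^*_k$.

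The algorithm repeatedly finds a partial assignment that contains much weight per unit of time. Let $R\neq\emptyset$ be the set of remaining tasks, and put $w=q(R)/T^*$, so that $w\le k$.

\begin{lemma}\label{lem:layer}
There are integers $r$ and $\lambda\ge0$, with $w/4\le r\le k$ and $2^\lambda\le4n^2$, such that some subset of $R$ of weight at least $r2^\lambda/8$ has an aligned assignment of width at most $r$ inside $[0,2^\lambda)$.
\end{lemma}

\begin{proof}
Take an aligned assignment of $R$ of length at most $T^*$ and width at most $k$. Order the tasks by non-increasing weight. The \emph{rank} of a task is one plus the number of earlier tasks whose windows contain its own. The windows of rank $i$ are disjoint, and their union is the set of points lying in at least $i$ windows. Let $\tau_i\le T^*$ be its measure, and choose $h\in[k]$ maximizing $h^2\tau_h$. Then
\[q(R)=\sum_i\tau_i\le hT^*+\sum_{i>h}\frac{h^2T^*}{i^2}\le2hT^*,\]
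so $h\ge w/2$. Put $h'=\lceil h/2\rceil$ and $r=h-h'+1\ge w/4$. The choice of $h$ gives $\tau_{h'}\le4\tau_h$.

Keep the tasks of ranks $h',\dots,h$. Their weight is at least $r\tau_h$. Place the windows of rank $h'$, with the kept windows inside them, one after another in non-increasing order of length. The result is aligned, has width at most $r$ and has length $\tau_{h'}\le2n^2$. Choose $\lambda$ with $\tau_{h'}\le2^\lambda<2\tau_{h'}$. Then $\tau_h\ge2^\lambda/8$.
\end{proof}

For a set $K$ of tasks, write $K_i=\{x\in K:\ell_x=i\}$ and $K_{>i}=\{x\in K:\ell_x>i\}$. The linear program $LP(r,\lambda)$ chooses a probability distribution on the cliques $K\subseteq\{x\in R:\ell_x\le\lambda\}$ of size at most $r$, the empty clique included. It maximizes $\E|K|$ subject to
\begin{equation}\label{eq:lp}
\Pr[x\in K,\ K_{>i}=B]\le\frac{q_x}{2^i}\,\Pr[K_{>i}=B]
\end{equation}
for all tasks $x$, all $i$ with $\ell_x\le i\le\lambda$, and all cliques $B$ of size at most $r$. It has $n^{O(k)}$ variables and constraints.

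For the pair $(r,\lambda)$ of Lemma~\ref{lem:layer}, its value is at least $r/8$. Indeed, let $K$ be the set of tasks whose windows contain a uniform point of $[0,2^\lambda)$. The set $K_{>i}$ is constant on each aligned interval of length $2^i$. So each of its values is taken on a set of measure at least $2^i$, while $x$ occupies measure at most $q_x$. This gives \eqref{eq:lp}.

We round the program by sampling along the tree of aligned intervals. Done directly, this may place a few tasks many times and miss the others. We control the repetitions by first erasing most of the weight classes of the random clique.

\begin{lemma}\label{lem:round}
Put $\mu=\min(r,s)$. From a feasible solution of $LP(r,\lambda)$, one can compute in deterministic polynomial time an aligned assignment inside $[0,2^\lambda)$, of width at most $r$, for a subset of $R$ of weight at least
\[\frac{2^\lambda\,\E|K|}{16\sqrt\mu}.\]
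\end{lemma}

\begin{proof}
Put $\delta=1/(4\lceil\sqrt\mu\rceil)$. Draw $K$ from the solution. Independently, keep each index $i\in\{0,\dots,\lambda\}$ with probability $\delta$. Let $D$ be the union of the $K_i$ over the kept indices. From now on, only the law of $D$ is used. It can be computed explicitly, since each $K$ has at most $2^k$ subsets.

Go down the binary tree of aligned subintervals of $[0,2^\lambda)$. For an interval $I$ of length $2^i$, let $B$ be the union of the sets given to its strict ancestors. Give $I$ a set $D(I)$, drawn with fresh randomness from the law of $D_i$ conditioned on $D_{>i}=B$. Along each path from the root to a leaf, the union of the sets has the law of $D$. In particular, it is a clique of size at most $r$.

Let $N_x$ be the number of intervals $I$ with $x\in D(I)$. If $N_x\ge1$, keep one of these intervals as the window of $x$. We obtain an aligned assignment of width at most $r$, of weight at least
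\[\Psi=\sum_xq_x\Big(N_x-\binom{N_x}2\Big).\]

Fix a task $x$ with $\Pr[x\in D]>0$. We have $\E N_x=(2^\lambda/q_x)\Pr[x\in D]$. For $\ell_x\le i\le\lambda$, define the random variable
\[\pi_i=\frac{2^i}{q_x}\Pr[x\in D\mid D_{>i}].\]
It is the expected number of copies of $x$ inside an interval of length $2^i$, given the sets of its strict ancestors. It has two properties.
\begin{itemize}
\item We always have $\pi_i\le\delta$. Indeed, $D_{>i}$ is determined by $K_{>i}$ and the choices for the indices above $i$. Given these, $x\in K$ has probability at most $q_x/2^i$ by \eqref{eq:lp}, and the index $\ell_x\le i$ is kept independently with probability $\delta$.
\item If $i<\lambda$ and $D_{i+1}=\emptyset$, then $\pi_i\le\frac23\pi_{i+1}$. Indeed, given $D_{>i+1}$, the event $D_{i+1}=\emptyset$ has probability at least $1-\delta\ge\frac34$. Conditioning on it multiplies the probability of $x\in D$ by at most $\frac43$, while the length of the interval is halved.
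\end{itemize}
Let $J$ be the number of indices $i>\ell_x$ with $D_i\ne\emptyset$. The sequence $\pi_\lambda,\dots,\pi_{\ell_x}$ splits into $J+1$ geometrically decreasing runs, so its sum is at most $3\delta(J+1)$. At most $\mu$ of the sets $K_i$ are non-empty, so $\E[J\mid x\in D]\le\delta\mu$.

We count pairs of copies of $x$ according to the smallest interval of the tree containing both. There are $2^{\lambda-i-1}$ intervals of length $2^{i+1}$. The two halves of such an interval are independent given its set and those of its ancestors. Also $\E[\pi_i^2]=(2^i/q_x)\,\E[\pi_i\mathbf 1_{x\in D}]$. Therefore
\[
\E\binom{N_x}2=\sum_{i=\ell_x}^{\lambda-1}2^{\lambda-i-1}\,\E[\pi_i^2]
=\frac{\E N_x}2\;\E\Big[\sum_{i=\ell_x}^{\lambda-1}\pi_i\;\Big|\;x\in D\Big]
\le\frac{\E N_x}2\,(3\delta+3\delta^2\mu)\le\frac{\E N_x}2,
\]
because $\delta\le\frac14$ and $\delta^2\mu\le\frac1{16}$. It follows that
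\[\E\Psi\ge\frac12\sum_xq_x\,\E N_x=\frac12\,2^\lambda\delta\,\E|K|\ge\frac{2^\lambda\,\E|K|}{16\sqrt\mu}.\]

To remove the randomness, fix the sets $D(I)$ one at a time from the top, never decreasing the conditional expectation of $\Psi$. At each stage, $N_x$ is a constant plus a sum of independent counts, one for each subtree not yet treated. The first two moments of these counts are given by the formulas above, applied to the conditional law of $D$. The tree has $O(n^2)$ nodes, so the computation is polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
While $R\ne\emptyset$, solve $LP(r,\lambda)$ and apply Lemma~\ref{lem:round} for all $r\in[k]$ and all $\lambda$ with $2^\lambda\le4n^2$. Among the resulting assignments, take one that maximizes the weight divided by $2^\lambda$. Append it to the solution and remove its tasks from $R$.

Put $\psi(z)=\sqrt{\min(z,s)}/z$. This function is decreasing, and $\psi(z/4)\le4\psi(z)$. By Lemmas~\ref{lem:layer} and~\ref{lem:round}, the chosen assignment has weight per unit of time at least
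\[\frac1{128\,\psi(w/4)}\ge\frac1{512\,\psi(w)}.\]
In particular, each iteration removes a task. An iteration that lowers $w$ to $w'$ uses time at most
\[512\,\psi(w)\,(w-w')\,T^*\le512\,T^*\int_{w'}^w\psi(z)\,dz.\]
The total length is therefore at most
\[512\,T^*\int_0^k\psi(z)\,dz=512\,T^*\sqrt s\,\big(2+\ln(k/s)\big)\le4096\,\Phi(k,s)\,Z^*_k.\]
The small tasks add at most $Z^*_k$. The concatenation is laminar, has width at most $k$, and has integer endpoints in the original unit of time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, point 2]
An optimal schedule has at most $k$ open tasks at any time, so $Z^*_k\le C^{opt}_{max}$. Also $\sum_x(a_x+b_x)\le C^{opt}_{max}$. Apply Theorem~\ref{thm:alg} and then Lemma~\ref{lem:convert}. For $\Pi(k)$, take $s=k$.
\end{proof}

\begin{remark}\label{rem:width}
The bound on $\omega(G_c)$ was used only to ensure that some optimal schedule has at most $k$ open tasks at any time. The guarantee holds for every instance with this property.
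\end{remark}

\section{Instances with particular structure}\label{sec:part}

\subsection{Isomorphic tasks}

For $\Pi_1$, the shape of the tasks already bounds the number of open tasks, so the graph can be arbitrary.

\begin{corollary}\label{cor:iso}
For all fixed integers $a,b\ge1$ and $L\ge0$, problem $\Pi_1$ has a polynomial-time algorithm with ratio $O\big(\ln(2+\frac L{a+b})\big)$. Unless $\PNP$, every polynomial-time algorithm for it has ratio $\Omega\big(\ln(2+\frac L{a+b})\big)$. The constants do not depend on $a$, $b$ or $L$.
\end{corollary}

\begin{proof}
Put $p=a+L+b$ and $m=\lfloor p/(a+b)\rfloor\ge1$. The tasks open at a given time have disjoint sub-tasks inside an interval of length $2p$, so there are at most $2m+1$ of them. Remark~\ref{rem:width}, with $k=2m+1$ and $s=1$, gives the upper bound.

For the lower bound, let $G_c$ be the graph of the system $\mathcal S$ of Lemma~\ref{lem:sparse}. In case (yes), its vertices split into at most $\kappa$ cliques of size at most $m$. Give each clique one window of length $p$. Lemma~\ref{lem:convert} yields $C_{max}\le2\kappa p+12\kappa m(a+b)\le14\kappa p$.

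In any valid schedule, each task is open at some multiple of $p$, and the tasks open at one time lie in a common set of $\mathcal S$. So $\cov(\mathcal S)\le\lceil C_{max}/p\rceil\le2C_{max}/p$. In case (no), this gives $C_{max}\ge\frac12c_1(1+\ln m)\kappa p$.
\end{proof}

\subsection{A related problem: scheduling with conflicts}

In this problem, jobs with processing times $p_x$ run without preemption on $m$ identical machines. Jobs adjacent in a conflict graph may not run concurrently, and the objective is the makespan.

\begin{corollary}\label{cor:swc}
For each fixed $m$, scheduling with conflicts has a deterministic polynomial-time algorithm with ratio $O(\sqrt m)$. Unless $\PNP$, every polynomial-time algorithm has ratio $\Omega(\sqrt m)$. With at most $s\le m$ different processing times, both bounds hold with $\Phi(m,s)$ in place of $\sqrt m$.
\end{corollary}

\begin{proof}
Intervals can be distributed greedily over $m$ machines exactly when no point lies in more than $m$ of them. So the problem is to find a shortest assignment of width at most $m$ for the complement of the conflict graph. Theorem~\ref{thm:alg} with $k=m$ gives the upper bound. The graph in \eqref{eq:gap} has clique number at most $k=m$, so all its assignments have width at most $m$, and \eqref{eq:gap} gives the lower bound.
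\end{proof}

\section{Conclusion}

Assuming $\mathcal P\ne\mathcal{NP}$, we have determined up to absolute constants the approximability of coupled-task scheduling with a compatibility graph of fixed clique number $k$. The exact idle times and the single processor cost only a constant factor. The rest of the difficulty comes from the graph and the diversity of the spans: the threshold is of order $1+\ln k$ for one span and rises to $\sqrt k$ for arbitrary spans. This measures what is gained by the assumption of isomorphic tasks made in \cite{SDGK}.

Two questions remain. The first is to find the leading constant of the threshold $\Theta(\sqrt k)$. The second is to obtain, by a sharper rounding, a ratio that improves on list scheduling for small numbers of machines.

\end{document}
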